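\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\title{A sharp existence theorem for single leader multi-follower games with nonconvex preference maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a single leader multi-follower game (SLMFG) with direct preference maps has a solution when, under semicontinuity and irreflexivity conditions, each follower's set of feasible improvements is empty or homologically acyclic. This removes the convexity, the regularity condition and the fixed improvement regions from a theorem of Chummongkhon, Kumam and Chaipunya. We also prove the converse: a compact polyhedron can be allowed as the homotopy type of the improvement sets if and only if it is acyclic over the rationals. Every other polyhedron occurs in a game without a solution, even as the shape of all best response sets of followers with continuous objectives. The construction of these games uses the thick subcategory theorem of stable homotopy theory.
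\end{abstract}

\section{Introduction}

In a \emph{single leader multi-follower game} (\emph{SLMFG}), the leader commits to an action, and the followers answer with an equilibrium of the game that this action creates. The leader looks for the best pair of an action and an answer. To prove that a best pair exists, one shows that the set of such pairs is closed and nonempty. Closedness is established in \cite{AS} for followers with scalar objectives and in \cite{DKC} for vector objectives, with nonemptiness taken as a hypothesis; subgame perfect equilibria are studied in \cite{CCQ}. Chummongkhon, Kumam and Chaipunya \cite{CKC} address both properties for followers who form an abstract economy in the sense of \cite{SS}.

We study the problem of \cite{CKC}, which is as follows. The leader chooses $x$ in a subset $C$ of a topological space and has an objective $F:C\times Y\to\R$. Here $Y=\prod_{\nu\in N}Y_\nu$, where $N$ is a finite set of followers and each action set $Y_\nu$ is a nonempty compact convex subset of a Banach space. As usual, $y=(y_\nu,y_{-\nu})\in Y_\nu\times Y_{-\nu}$. Follower $\nu$ has a constraint map $K_\nu:C\times Y_{-\nu}\multimap Y_\nu$ and a preference map $P_\nu:C\times Y\multimap Y_\nu$. With $K^x_\nu=K_\nu(x,\cdot)$ and $P^x_\nu=P_\nu(x,\cdot)$, the problem is
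\begin{equation}\label{SLMFG}
\left\{\begin{aligned}
\min_{x,y}\quad &F(x,y)\\
\text{s.t.}\quad &x\in C,\\
&y_\nu\in K^x_\nu(y_{-\nu}),\quad K^x_\nu(y_{-\nu})\cap P^x_\nu(y)=\emptyset\qquad(\nu\in N).
\end{aligned}\right.
\end{equation}
We call $K^x_\nu(y_{-\nu})\cap P^x_\nu(y)$ an \emph{improvement set}.

Preferences need not be complete or transitive, but objective functions are included. If follower $\nu$ minimizes $\theta_\nu(x,\cdot,y_{-\nu})$ and has the nonempty best response set $B_\nu(x,y_{-\nu})$, one may put
\begin{equation}\label{BR}
P_\nu(x,y):=\begin{cases}B_\nu(x,y_{-\nu})&\text{if }y_\nu\notin B_\nu(x,y_{-\nu}),\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}

The main theorem of \cite{CKC} assumes that $K_\nu^x$ and $P_\nu^x$ are upper semicontinuous with closed convex values, and that they depend continuously on $x$ in the uniform Hausdorff metric. It also requires a uniform regularity condition on their intersections, a uniform distance between a feasible action and the actions preferred to it, and that the region where a follower can improve be open and independent of $x$.

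Our aim is to remove these restrictions and to find the exact topological substitute for convexity. Theorem~\ref{main} gives a solution of \eqref{SLMFG} when the nonempty improvement sets are \emph{acyclic}, that is, have the cohomology of a point over a fixed field. (The word does not refer to cycles of the preference relation.) It contains the theorem of \cite{CKC}, and it allows followers with closed improvement sets to play together with followers whose preferences have open graphs. Theorem~\ref{sharp} shows that, among homotopy types of compact polyhedra, no further shape can be allowed.

Acyclicity has a long history as a sufficient condition. For upper semicontinuous maps it goes back to Eilenberg and Montgomery \cite{EM}. Debreu \cite{Debreu} applied their theorem to games with contractible best response sets, and O'Regan \cite{ORegan} treats abstract economies with acyclic maps. When all followers are of what we call closed type, our lower-level existence theorem belongs to this line and is not new in substance. Selection and fixed point theorems for open-graph maps with nonconvex values are due to Mas-Colell \cite{MasColell} and McClendon \cite{Mc82,Mc84}, who also considered games \cite{Mc86}. Particular non-acyclic values, such as spheres, are known to destroy the fixed point property; see \cite{Gorniewicz}. To our knowledge, the existence theorem for open-graph and mixed economies under acyclicity alone is new, and so is the converse for every polyhedron. The latter is also a converse to the acyclic form of Debreu's theorem.

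\section{Preliminaries}

We use the standard notions of semicontinuity for set-valued maps \cite{AF}. A closed-valued map into a compact metric space is upper semicontinuous if and only if its graph is closed. We put $d(y,\emptyset)=\infty$.

A compact convex subset of a Banach space is affinely homeomorphic to a subset of the open unit ball of $\ell^2$: take countably many functionals that separate its points and scale them. For a nonempty closed convex set $\Delta\subset\ell^2$, the nearest point map $\pr_\Delta$ is nonexpansive and is constant on each segment $[z,\pr_\Delta z]$. If $K$ is a continuous map with nonempty compact convex values, then $(y,z)\mapsto\pr_{K(y)}z$ is continuous by Berge's maximum theorem.

Fix a field $\Bbbk$ of coefficients. A metrizable space is \emph{acyclic}, or \emph{$\Bbbk$-acyclic}, if it is nonempty and has the \v Cech cohomology of a point. This property depends only on the homotopy type. Contractible spaces are acyclic over every field, and the real projective plane is $\Q$-acyclic without being contractible. Besides elementary algebraic topology, we use the following results.
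\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} For relatively open subsets of convex sets in normed spaces, and for compact polyhedra, \v Cech and singular cohomology are naturally isomorphic \cite[\S6.9]{Spanier}. Such a nonempty space is therefore acyclic exactly when its reduced singular homology vanishes.
\item\label{F2} (Vietoris--Begle.) A closed continuous surjection between metrizable spaces with acyclic fibers induces an isomorphism in \v Cech cohomology \cite[Theorem 6.9.15]{Spanier}.
\item\label{F3} (Hopkins--Smith.) Let $\mathcal S$ be the homotopy category of finite spectra. A thick subcategory of $\mathcal S$ that contains an object with nonzero rational homology is all of $\mathcal S$.
\end{enumerate}
In \ref{F3}, the objects of $\mathcal S$ are the formal suspensions $\Sigma^kA$, $k\in\mathbb Z$, of finite pointed CW complexes, and homology means reduced homology. The morphisms are the stable homotopy classes of maps, and the exact triangles come from mapping cones. A nonempty full subcategory is \emph{thick} if it is closed under $\Sigma^{\pm1}$ and retracts, and contains the middle term of an exact triangle $A'\to A\to A''$ whenever it contains $A'$ and $A''$. The statement follows from the thick subcategory theorem \cite{HS} in its integral form \cite[Corollary 9.5]{Balmer}. Indeed, a proper thick subcategory of $\mathcal S$ is a tensor ideal, so it lies in a prime ideal, and all the prime ideals listed there consist of rationally trivial objects.

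\section{Solvability and stability of abstract economy problems}

We first leave the leader aside. A \emph{profile} is a tuple $\gamma=(K_\nu,P_\nu)_{\nu\in N}$ of maps $K_\nu:Y_{-\nu}\multimap Y_\nu$ and $P_\nu:Y\multimap Y_\nu$. We write
\[
I_\nu(y):=K_\nu(y_{-\nu})\cap P_\nu(y),\qquad
D_\nu:=\{y\mid I_\nu(y)\ne\emptyset\},\qquad
Z_\nu:=\{y\mid y_\nu\in K_\nu(y_{-\nu})\}.
\]
The set of equilibria is $\NE(\gamma)=\bigcap_{\nu\in N}(Z_\nu\setminus D_\nu)$.

\begin{definition}\label{adm}
A profile is \emph{admissible} if the following hold for each $\nu\in N$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} $K_\nu$ is upper semicontinuous with closed acyclic values.
\item\label{A2} $y_\nu\notin I_\nu(y)$ for all $y\in Y$.
\item\label{A3} Follower $\nu$ is of one of the following two types.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item \emph{Closed type:} $D_\nu$ is open, and $\gr I_\nu$ is closed in $D_\nu\times Y_\nu$.
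\item \emph{Open type:} $K_\nu$ is continuous with convex values, and $\gr P_\nu$ is open in $Y\times Y_\nu$. If $\dim Y_\nu=\infty$, there is in addition $\tau>0$ with $\|z-y_\nu\|\ge\tau$ for all $y\in Z_\nu$ and $z\in I_\nu(y)$.
\end{itemize}
\end{enumerate}
\end{definition}

In both types $Z_\nu$ is closed and $D_\nu$ is open. For the open type, the latter holds because the intersection of a lower semicontinuous map with an open-graph map is lower semicontinuous.

\subsection{An existence result}

\begin{theorem}\label{exist}
If $\gamma$ is admissible and every nonempty set $I_\nu(y)$ is acyclic, then $\NE(\gamma)\neq\emptyset$.
\end{theorem}

The hypotheses are preserved by affine homeomorphisms of the sets $Y_\nu$, with a new $\tau$ supplied by uniform continuity. In this subsection we therefore assume that every $Y_\nu$ lies in the open unit ball of $\ell^2$.

We need two lemmas. The open case of the first is a homological relative of Weiss's lemma on microfibrations \cite{Weiss}. We prove it by the bisection argument familiar from the Jordan--Brouwer theorem.

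\begin{lemma}\label{vietoris}
Let $U$ be open in a Euclidean space and let $\Delta\subset\ell^2$ be compact and convex. Suppose that $Q:U\multimap\Delta$ has acyclic values and that its graph $G$ is closed or open in $U\times\Delta$. Then the projection $\pi:G\to U$ induces an isomorphism in \v Cech cohomology.
\end{lemma}

\begin{proof}
If $G$ is closed, then $\pi$ is a closed map and \ref{F2} applies. Let $G$ be open. By \ref{F1} and the contractibility of $\Delta$, it suffices to show that the singular homology $H_*(U\times\Delta,G)$ vanishes. Every compact subset of $U$ lies in a set $B\subset U$ that is a finite union of closed cubes of one grid. So it suffices to show $H_*(B\times\Delta,G_B)=0$ for such $B$, where $G_B=G\cap(B\times\Delta)$.

For closed $A\subset B$ put
\[
G^A:=G_B\cup\big((B\setminus A)\times\Delta\big),\qquad h_*(A):=H_*(B\times\Delta,G^A).
\]
We must show $h_*(B)=0$. The sets $G^A$ are open in $B\times\Delta$, and $h_*(\emptyset)=0$. Since $G^A\cup G^{A'}=G^{A\cap A'}$ and $G^A\cap G^{A'}=G^{A\cup A'}$, there is an exact Mayer--Vietoris sequence
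\begin{equation}\label{MV}
h_{k+1}(A\cap A')\to h_k(A\cup A')\to h_k(A)\oplus h_k(A').
\end{equation}
For a point $u\in B$ we have $G^{\{u\}}=((B\setminus\{u\})\times\Delta)\cup(B\times Q(u))$. The K\"unneth formula gives
\[
h_*(\{u\})\cong H_*(B,B\setminus\{u\})\otimes H_*(\Delta,Q(u))=0.
\]

Let $A\subset B$ be a box, and assume that $h_*$ vanishes on boxes of smaller dimension. If $A$ is cut into two halves, then by \eqref{MV} a nonzero class of $h_k(A)$ has a nonzero image for one of them. Repeating this, we obtain boxes $A_j$ decreasing to a point $u$ on each of which the class survives. But the open sets $G^{A_j}$ increase to $G^{\{u\}}$, so $\varinjlim h_k(A_j)=h_k(\{u\})=0$, a contradiction. Hence $h_*$ vanishes on all boxes. By \eqref{MV} and induction on the dimension and the number of faces, it vanishes on every union of faces of the grid in $B$. In particular $h_*(B)=0$.
\end{proof}

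Call a compact set $A\subset Y$ \emph{$\nu$-escapable} if there are a map $Q:A\multimap Y_\nu$ and a continuous function $f:Y\times Y_\nu\to Y_\nu$ such that
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $Q$ has acyclic values, and its graph is closed or open in $A\times Y_\nu$;
\item $\|f(y,z)-y_\nu\|$ is positive on $\gr Q$, and is bounded away from zero there if $\dim Y_\nu=\infty$.
\end{itemize}
The next lemma combines the followers through a cup product, as in Lusternik--Schnirelmann theory. This is why they may be of different types.

\begin{lemma}\label{cover}
If $A_\nu$ is $\nu$-escapable for each $\nu\in N$, then the interiors of the sets $A_\nu$ relative to $Y$ do not cover $Y$.
\end{lemma}

\begin{proof}
Let $Q_\nu$ and $f_\nu$ be the data for $A_\nu$. Choose a linear subspace $L_\nu\subset\ell^2$ of finite dimension $d_\nu\ge2$ whose orthogonal projection $p_\nu$ satisfies
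\begin{equation}\label{margin}
\|p_\nu f_\nu(y,z)-f_\nu(y,z)\|<\|f_\nu(y,z)-y_\nu\|\qquad\text{for all }(y,z)\in\gr Q_\nu.
\end{equation}
If $\dim Y_\nu<\infty$, we take $L_\nu\supset Y_\nu$. Otherwise we let $L_\nu$ contain a sufficiently fine finite net of $Y_\nu$. Put $L=\prod_\nu L_\nu$, define $\kappa:L\to Y$ by $\kappa(w)_\nu=\pr_{Y_\nu}w_\nu$, and consider the open sets
\[
\Omega_\nu:=\{w\in L\mid\|w_\nu\|>1\},\qquad U_\nu:=\Omega_\nu\cup\kappa^{-1}(\inte A_\nu).
\]
Let $\iota_\nu$ generate $H^{d_\nu-1}(L_\nu\setminus\{0\})$, and let $\sigma_\nu\in H^{d_\nu-1}(\Omega_\nu)$ be its pullback under $w\mapsto w_\nu$.

\medskip\noindent\textbf{Claim:} $\sigma_\nu$ is the restriction of a class $c_\nu\in H^{d_\nu-1}(U_\nu)$.

For $w\in U_\nu$, put $\tilde Q(w)=Y_\nu$ if $\|w_\nu\|>1$ and $\tilde Q(w)=Q_\nu(\kappa(w))$ if $\|w_\nu\|<1$. When $\|w_\nu\|=1$, use the first formula if $\gr Q_\nu$ is closed and the second otherwise. The graph $G$ of $\tilde Q$ is then closed or open, respectively, in $U_\nu\times Y_\nu$. By Lemma~\ref{vietoris}, $\pi:G\to U_\nu$ induces an isomorphism in \v Cech cohomology.

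The function $g(w,z):=w_\nu-p_\nu f_\nu(\kappa(w),z)$ has no zero on $G$. This is clear if $\|w_\nu\|\ge1$. Otherwise put $y=\kappa(w)$ and $a=f_\nu(y,z)$, so that $(y,z)\in\gr Q_\nu$. If $w_\nu=p_\nu a$, then
\[
\|y_\nu-a\|=\|\pr_{Y_\nu}(p_\nu a)-\pr_{Y_\nu}a\|\le\|p_\nu a-a\|,
\]
contrary to \eqref{margin}. We may thus define $c_\nu:=(\pi^*)^{-1}g^*\iota_\nu$.

The part of $G$ over $\Omega_\nu$ is $\Omega_\nu\times Y_\nu$. On it, the maps $w_\nu-s\,p_\nu f_\nu(\kappa(w),z)$, $0\le s\le1$, form a homotopy without zeros from $w_\nu$ to $g$. So $c_\nu|_{\Omega_\nu}$ and $\sigma_\nu$ have the same pullback to $\Omega_\nu\times Y_\nu$, and hence are equal. This proves the claim.

\medskip
Let $\omega_\nu\in H^{d_\nu}(L,\Omega_\nu)$ be the coboundary of $\sigma_\nu$. It is the pullback of a generator of $H^{d_\nu}(L_\nu,\{\|w_\nu\|>1\})$. By the K\"unneth formula, the cup product of all the $\omega_\nu$ is nonzero in $H^*(L,\bigcup_\nu\Omega_\nu)$. By the claim, $\omega_\nu$ is the restriction of a class in $H^{d_\nu}(L,U_\nu)$. The product is therefore the restriction of a class in $H^*(L,\bigcup_\nu U_\nu)$, and this group is nonzero. Hence $\bigcup_\nu U_\nu\ne L$, which proves the lemma.
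\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
Suppose that $\NE(\gamma)=\emptyset$. The open sets $(Y\setminus Z_\nu)\cup D_\nu$ then cover $Y$. Shrinking this cover, we get compact sets $A_\nu$ whose interiors cover $Y$ and which satisfy
\begin{equation}\label{shrink}
A_\nu\cap Z_\nu\subset D_\nu.
\end{equation}
The following two claims contradict Lemma~\ref{cover}.

\medskip\noindent\textbf{Claim 1:} If $\nu$ is of closed type, then $A_\nu$ is $\nu$-escapable.

Put $f(y,z)=z$. As in \cite{CKC}, let $Q(y)=I_\nu(y)$ on $A_\nu\cap D_\nu$ and $Q(y)=K_\nu(y_{-\nu})$ on $A_\nu\setminus D_\nu$. The values are acyclic. The graph is closed, because $D_\nu$ is open, $\gr I_\nu$ is closed over $D_\nu$, and $Q$ is contained in the closed map $K_\nu$. By \ref{A2} and \eqref{shrink}, $y_\nu\notin Q(y)$. Since $\gr Q$ is compact, $\|z-y_\nu\|$ is bounded away from zero on it.

\medskip\noindent\textbf{Claim 2:} If $\nu$ is of open type, then $A_\nu$ is $\nu$-escapable.

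Define the continuous functions
\[
f(y,z):=\pr_{K_\nu(y_{-\nu})}z,\qquad \hat y:=(f(y,y_\nu),y_{-\nu})\in Z_\nu,\qquad e(y):=\|\hat y_\nu-y_\nu\|.
\]
By \eqref{shrink}, $e$ has no zero on the compact set $\{y\in A_\nu\mid\hat y\notin D_\nu\}$. Choose $\delta>0$ with $e>\delta$ on this set. For $y\in A_\nu$ put
\[
Q(y):=\{z\in Y_\nu\mid e(y)>\delta\ \text{ or }\ f(y,z)\in P_\nu(\hat y)\}.
\]
This map has an open graph. If $e(y)>\delta$, then $Q(y)=Y_\nu$, and $\|f(y,z)-y_\nu\|\ge e(y)>\delta$ for all $z$.

If $e(y)\le\delta$, then $\hat y\in D_\nu$ and $Q(y)=\{z\in Y_\nu\mid f(y,z)\in I_\nu(\hat y)\}$. This set deformation retracts onto $I_\nu(\hat y)$ along the segments $[z,f(y,z)]$, so it is acyclic. For $z\in Q(y)$, nonexpansiveness of the projection gives
\[
\|f(y,z)-y_\nu\|\ge\|f(y,z)-\hat y_\nu\|.
\]
The right side is positive by \ref{A2}, and it is at least $\tau$ if $\dim Y_\nu=\infty$.
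\end{proof}

\begin{remark}\label{tau}
The condition involving $\tau$ cannot be dropped for any infinite-dimensional action set $Y_1$. Take one follower with $K_1\equiv Y_1$ and $P_1(y)=Y_1\setminus\{y\}$. The graph of $P_1$ is open, and there is no equilibrium. By Keller's theorem \cite{Keller}, $Y_1$ is homeomorphic to the Hilbert cube and is topologically homogeneous. So $P_1(y)$ is homeomorphic to the complement of an extreme point of $Y_1$, which is convex and hence acyclic.
\end{remark}

\subsection{A nonexistence result}

We now show that every polyhedron that is not $\Q$-acyclic is an obstacle to existence. In this subsection, $|\cdot|$ is the maximum norm and distances are measured in it.

\begin{theorem}\label{nonexist}
Let $T$ be a nonempty compact polyhedron that is not $\Q$-acyclic. There are a finite set $N$ and an integer $m$ such that, with $Y_\nu=[-2,2]^m$ and $K_\nu\equiv Y_\nu$, both of the following exist.
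\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item Continuous objectives $\theta_\nu:Y\to\R$ for which all best response sets are homeomorphic to $T$ and there is no Nash equilibrium.
\item Preference maps forming an admissible profile without an equilibrium, in which all followers are of open type and every nonempty set $I_\nu(y)$ is homotopy equivalent to $T$.
\end{enumerate}
\end{theorem}

The first step is to contract a sphere by attaching finitely many cones over suspensions of $T$. This is a finite version of the nullification construction of homotopy theory \cite{Farjoun}.

\begin{lemma}\label{tower}
For $T$ as above and all sufficiently large $n$, there are finite complexes $S^n=W_0\subset W_1\subset\dots\subset W_r$ such that each $W_i$ is the mapping cone of a map $\Sigma^{k_i}T\to W_{i-1}$ with $k_i\ge1$, and the inclusion $W_0\to W_r$ is null-homotopic.
\end{lemma}

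\begin{proof}
Choose a vertex of $T$ as base point. Call a morphism $B\to B'$ of $\mathcal S$ \emph{elementary} if it fits into an exact triangle $\Sigma^kT\to B\to B'$ with $k\in\mathbb Z$. Let $\mathcal C$ consist of the objects $A$ with the following property: for every morphism $\phi:A\to B$ there is a finite composite $e$ of elementary morphisms with $e\phi=0$.

The class $\mathcal C$ contains $T$ and is closed under $\Sigma^{\pm1}$. If $q:A'\to A$ is a retraction and $A'\in\mathcal C$, we can choose $e$ with $e\phi q=0$, and then $e\phi=0$. So $\mathcal C$ is closed under retracts. Let $A'\to A\to A''$ be exact with $A',A''\in\mathcal C$, and let $\phi:A\to B$. Choose $e$ such that $e\phi$ vanishes on $A'$. Then $e\phi$ factors through a morphism $\phi''$ defined on $A''$. Choosing $e'$ with $e'\phi''=0$ gives $e'e\phi=0$. Hence $\mathcal C$ is thick, and $S^0\in\mathcal C$ by \ref{F3}.

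Applying this to the identity of $S^0$, we obtain elementary morphisms $S^0=B_0\to B_1\to\dots\to B_r$ with zero composite. We realize them by spaces, one at a time. Suppose that $S^n=W_0\subset\dots\subset W_{i-1}$ represents the $n$-fold suspension of $B_0\to\dots\to B_{i-1}$. The suspension of a mapping cone is the mapping cone of the suspended map, so we may increase $n$ by suspending this whole sequence. For large $n$, the morphism $\Sigma^{k+n}T\to\Sigma^nB_{i-1}$ is represented by a cellular map into $W_{i-1}$, and its mapping cone $W_i$ represents $\Sigma^nB_i$. At the end, $W_0\to W_r$ is stably null-homotopic. It becomes null-homotopic after any sufficiently large number of further suspensions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nonexist}]
Take $m$ so large that Lemma~\ref{tower} holds with $n=m-1$ and that $T$ can be realized as a subpolyhedron of the sphere $W_0:=\{t\in\R^m\mid|t|=1\}$. Put
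\[
E_i:=\{(u,st)\mid u\in\R^{k_i},\ t\in T,\ s\ge0,\ |u|+s\le1\},\qquad J_i:=\{(u,st)\in E_i\mid |u|+s=1\}.
\]
Then $J_i$ is the join $S^{k_i-1}*T$, which is homotopy equivalent to $\Sigma^{k_i}T$, and $E_i$ is the cone over $J_i$. By the homotopy invariance of mapping cones, we may assume that $W_i=W_{i-1}\cup_{\phi_i}E_i$ for continuous maps $\phi_i:J_i\to W_{i-1}$. These spaces are compact and metrizable. Since $W_0\to W_r$ is null-homotopic, it extends to a continuous map $\beta:\R^m\to W_r$.

On the open subset $V_i^0:=\{(u,st)\mid s>0,\ |u|+s<1\}$ of $W_i$, define the continuous function $t_i(u,st):=t$. Put
\[
G_i:=\{(\xi,t)\in W_i\times T\mid\xi\notin V_i^0\ \text{ or }\ t=t_i(\xi)\}.
\]
The idea is that a point of $W_i$ can be pushed back into $W_{i-1}$ once a suitable $t\in T$ has been chosen. One follower will make this choice for each $i$.

\medskip\noindent\textbf{Claim 1:} $G_i$ is compact, and there is a continuous map $\chi_i:G_i\to W_{i-1}$ with $\chi_i(\xi,t)=\xi$ for all $(\xi,t)\in W_{i-1}\times T$.

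Consider the compact space
\[
(W_{i-1}\times T)\ \sqcup\ \{(u,s,t)\mid t\in T,\ s\ge0,\ |u|+s\le1\}.
\]
Map it to $W_i\times T$ by the inclusion on the first piece and by $(u,s,t)\mapsto([u,st],t)$ on the second, where brackets denote the image in $W_i$. This is a quotient map onto $G_i$. Now send $(\xi,t)$ in the first piece to $\xi$, and send $(u,s,t)$ to $\phi_i(u,(1-|u|)t)$. A triple with $|u|+s<1$ is identified with no other point. A triple with $|u|+s=1$ is identified with $(\phi_i(u,st),t)$, where the two formulas agree. So the formulas descend to the required map $\chi_i$.

\medskip
Embed $W_r$ in the Hilbert cube $\mathbb H$. By Tietze's theorem, extend each $\chi_i$ to a continuous map $\mathbb H\times\R^m\to\mathbb H$, and extend the antipodal map of $W_0$ to a continuous map $\alpha:\mathbb H\to[-1,1]^m$. The set $V_i^0$ is closed in the open set $\mathbb H\setminus(W_i\setminus V_i^0)$, and $T$ is an absolute neighborhood retract. Hence $t_i$ extends to a continuous map $t_i:V_i\to T$, where $V_i\subset\mathbb H$ is open and $V_i\cap W_i=V_i^0$.

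Let $N=\{0,1,\dots,r+1\}$. Define continuous functions $\xi_i:Y\to\mathbb H$ by
\[
\xi_r(y):=\beta(y_{r+1}),\qquad\xi_{i-1}(y):=\chi_i(\xi_i(y),y_i)\quad(i=r,\dots,1).
\]
Note that $\xi_i$ depends only on $y_{i+1},\dots,y_{r+1}$. Put
\[
\Phi_0(y):=\{\alpha(\xi_0(y))\},\qquad
\Phi_{r+1}(y):=\Big\{\frac{y_0}{\max(1,|y_0|)}\Big\},
\]
and, for $1\le i\le r$,
\[
\Phi_i(y):=\begin{cases}\{t_i(\xi_i(y))\}&\text{if }\xi_i(y)\in V_i,\\ T&\text{otherwise.}\end{cases}
\]
Each $\Phi_\nu$ has a closed graph, takes its values in $[-1,1]^m$, and does not depend on $y_\nu$.

\medskip\noindent\textbf{Claim 2:} The compact sets $M_\nu:=\{y\in Y\mid y_\nu\in\Phi_\nu(y)\}$ have no common point.

Let $y$ be a common point and write $\xi_i=\xi_i(y)$. We have $\xi_r\in W_r$. If $\xi_i\in W_i$ with $i\ge1$, then $y_i\in\Phi_i(y)$ means that $(\xi_i,y_i)\in G_i$, so $\xi_{i-1}\in W_{i-1}$. Thus $\xi_0\in W_0$, and $y_{r+1}=y_0=-\xi_0\in W_0$. It follows that $\xi_r=\beta(-\xi_0)=-\xi_0\in W_0$. Claim 1 now gives $\xi_r=\xi_{r-1}=\dots=\xi_0$. So $\xi_0$ equals its antipode, which is impossible.

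\medskip
It remains to give all values the shape of $T$. By Claim 2 there is $\varepsilon\in(0,1)$ with
\begin{equation}\label{gap}
\max_{\nu\in N}d(y,M_\nu)>2\varepsilon\qquad\text{for all }y\in Y.
\end{equation}
Let $\Lambda_i:=\{y\mid\xi_i(y)\notin V_i\}$ for $1\le i\le r$, and let $\Lambda_0=\Lambda_{r+1}:=\emptyset$. These sets are closed, and $d(y,\Lambda_\nu)$ does not depend on $y_\nu$. Off $\Lambda_\nu$ we have $\Phi_\nu(y)=\{\varphi_\nu(y)\}$ with $\varphi_\nu$ continuous. If $\Lambda_\nu\ne\emptyset$, then $\varphi_\nu$ takes its values in $T$.

To prove (a), put
\[
R_\nu(y):=\begin{cases}T&\text{if }y\in\Lambda_\nu,\\ \varphi_\nu(y)+\min\{\varepsilon,d(y,\Lambda_\nu)\}\,T&\text{otherwise.}\end{cases}
\]
These subsets of $Y_\nu$ are homeomorphic to $T$ and do not depend on $y_\nu$. The graph of $R_\nu$ is closed, because the scaling factor tends to zero as $y$ approaches $\Lambda_\nu$. The closed set $M'_\nu:=\{y\mid y_\nu\in R_\nu(y)\}$ lies within distance $\varepsilon$ of $M_\nu$. Let $\theta_\nu(y):=d(y,M'_\nu)$. The best response set of follower $\nu$ is then $R_\nu(y)$, and $\bigcap_\nu M'_\nu=\emptyset$ by \eqref{gap}. So there is no Nash equilibrium.

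To prove (b), take an open neighborhood $O$ of the polyhedron $T$ in $\R^m$ that lies within distance $\varepsilon$ of $T$ and deformation retracts onto it. Choose $\eta>0$ with $T+\eta O\subset O$ and $\eta O\subset[-\varepsilon,\varepsilon]^m$, and put
\[
R'_\nu(y):=\begin{cases}O&\text{if }d(y,\Lambda_\nu)<\varepsilon,\\ \varphi_\nu(y)+\eta O&\text{otherwise.}\end{cases}
\]
The graph of $R'_\nu$ is the union of the open sets
\[
\{y\mid d(y,\Lambda_\nu)<\varepsilon\}\times O\qquad\text{and}\qquad\{(y,z)\mid y\notin\Lambda_\nu,\ z\in\varphi_\nu(y)+\eta O\}.
\]
Moreover, $z\in R'_\nu(y)$ implies $d((z,y_{-\nu}),M_\nu)\le\varepsilon$. In the first case, compare with $(t,y'_{-\nu})\in M_\nu$, where $y'\in\Lambda_\nu$ is nearest to $y$ and $t\in T$ is nearest to $z$. In the second, compare with $(\varphi_\nu(y),y_{-\nu})\in M_\nu$.

Let $P_\nu(y):=R'_\nu(y)$ if $d(y,M_\nu)>2\varepsilon$, and $P_\nu(y):=\emptyset$ otherwise. This map has an open graph, and its nonempty values are homotopy equivalent to $T$. Every $z\in P_\nu(y)$ satisfies $|z-y_\nu|>\varepsilon$, so the profile is admissible. By \eqref{gap}, at each $y$ some $P_\nu(y)$ is nonempty. So there is no equilibrium.
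\end{proof}

Taking $K_\nu=R_\nu$ and $P_\nu\equiv\emptyset$ shows in the same way that $T$ cannot be allowed as the shape of the constraint sets in \ref{A1}.

\subsection{A stability result}

We return to the profiles $\gamma^x=(K^x_\nu,P^x_\nu)_{\nu\in N}$, $x\in C$, and write $Z^x_\nu$ and $D^x_\nu$ for the associated sets. The graph of $x\mapsto\NE(\gamma^x)$ is the intersection of the sets
\[
\mathcal E_\nu:=\{(x,y)\in C\times Y\mid y\in Z_\nu^x\setminus D^x_\nu\}.
\]
The following criteria are elementary; compare \cite{AS}. They involve no regularity condition.

\begin{lemma}\label{stable}
The set $\mathcal E_\nu$ is closed in $C\times Y$ in each of the following cases.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item Each $K_\nu^x$ is upper semicontinuous with nonempty closed values, $x\mapsto K^x_\nu$ is continuous in the uniform Hausdorff metric, and $\{(x,y)\mid y\in D^x_\nu\}$ is open.
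\item $K_\nu$ is lower semicontinuous with a closed graph, and $P_\nu$ has an open graph.
\item $K_\nu\equiv Y_\nu$, and $P_\nu$ is given by \eqref{BR} for a continuous objective $\theta_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\rho$ denote the uniform Hausdorff metric. For $x,\bar x\in C$ we have
\[
d(y_\nu,K^x_\nu(y_{-\nu}))\ge d(y_\nu,K^{\bar x}_\nu(y_{-\nu}))-\rho(K^x_\nu,K^{\bar x}_\nu).
\]
The first term on the right is lower semicontinuous in $y$. Hence the left side is lower semicontinuous in $(x,y)$, and its zero set $\{(x,y)\mid y\in Z^x_\nu\}$ is closed. We obtain $\mathcal E_\nu$ from it by removing an open set.

(ii) The set $\{(x,y)\mid y\in Z^x_\nu\}$ is closed. The map $K_\nu\cap P_\nu$ is lower semicontinuous, so the set where it is nonempty is open.

(iii) Here $\mathcal E_\nu=\bigcap_{z\in Y_\nu}\{(x,y)\mid\theta_\nu(x,y)\le\theta_\nu(x,z,y_{-\nu})\}$.
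\end{proof}

\section{A sharp existence result for SLMFG with direct preference maps}

We now combine the lower-level results with the Weierstrass theorem, following the scheme of \cite{AS,CKC}.

\begin{theorem}\label{main}
Suppose that
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item $F$ is lower semicontinuous with compact sublevel sets in $C\times Y$ (the latter is automatic if $C$ is compact),
\item each $\mathcal E_\nu$ is closed, for instance by one of the cases of Lemma~\ref{stable},
\item for at least one $x^0\in C$ and one field $\Bbbk$, the profile $\gamma^{x^0}$ is admissible and its nonempty improvement sets are $\Bbbk$-acyclic.
\end{enumerate}
Then the SLMFG \eqref{SLMFG} has a solution.
\end{theorem}

\begin{proof}
The feasible set of \eqref{SLMFG} is $\mathcal E=\bigcap_\nu\mathcal E_\nu$, which is closed by (b). By (c) and Theorem~\ref{exist}, it contains a point $(x^0,y^0)$. By (a), the set $\mathcal E\cap\{F\le F(x^0,y^0)\}$ is compact and $F$ attains its minimum on it. Any minimizer solves \eqref{SLMFG}.
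\end{proof}

The next theorem determines which polyhedral shapes can be allowed in (c). In it, admissibility is understood with $\Bbbk=\Q$.

\begin{theorem}\label{sharp}
For a family $\mathcal T$ of nonempty compact polyhedra, the following are equivalent.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item Every member of $\mathcal T$ is $\Q$-acyclic.
\item An SLMFG has a solution whenever it satisfies {\upshape(a)} and {\upshape(b)} and some profile $\gamma^{x^0}$ is admissible, with each of its nonempty improvement sets homotopy equivalent to a member of $\mathcal T$.
\item Statement {\upshape(ii)} holds for games whose followers are unconstrained, are of open type, and have finite-dimensional cubes as action sets.
\item An SLMFG has a solution whenever $C$ is nonempty and compact, $F$ is continuous, and the followers minimize continuous objectives over finite-dimensional cubes, with each best response set homeomorphic to a member of $\mathcal T$.
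\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{main} gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). In the setting of (iv), define the preferences by \eqref{BR}. The best response maps have closed graphs, so every profile is admissible with all followers of closed type. Its nonempty improvement sets are best response sets, and Lemma~\ref{stable}(iii) gives (b). Thus (ii)$\Rightarrow$(iv).

Suppose that some $T\in\mathcal T$ is not $\Q$-acyclic. Take any nonempty compact $C$ and any continuous $F$, and let the followers play one of the games of Theorem~\ref{nonexist} at every $x$. Conditions (a) and (b) hold, the latter by Lemma~\ref{stable}, but \eqref{SLMFG} has no feasible point. The game of Theorem~\ref{nonexist}(b) refutes (iii), and that of Theorem~\ref{nonexist}(a) refutes (iv).
\end{proof}

The number of followers and the dimension in these examples depend on $T$. We do not claim the equivalence for a fixed number of followers, or for shapes that are not homotopy equivalent to compact polyhedra.

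\begin{remark}[Comparison with \cite{CKC}]
We read the main theorem of \cite{CKC} with $C$ and $Y$ nonempty and compact, as its use of the Weierstrass theorem requires. Its hypotheses then give (a). They give (b) by Lemma~\ref{stable}(i), since $D^x_\nu$ is there a fixed open set. They give (c) at every $x$, with all followers of closed type and convex improvement sets. So Theorem~\ref{main} contains that theorem. This deduction uses neither the regularity condition, nor the uniform distance to preferred actions, nor the continuity of $x\mapsto P_\nu^x$.

It matters that the closed type asks for $\gr I_\nu$ to be closed only over $D_\nu$. If $K_\nu$ and $P_\nu$ have closed graphs and convex values everywhere, as in \cite{CKC}, then the open set $D_\nu$ is also closed, so it is $\emptyset$ or $Y$. In the second case the Kakutani--Fan theorem, applied to $I_\nu(\cdot,y_{-\nu})$, contradicts \ref{A2}. Those hypotheses therefore force all improvement sets to be empty. Definition~\ref{adm} does not, as \eqref{BR} shows.
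\end{remark}

\begin{remark}[Convex hull conditions]
Problem \eqref{SLMFG} depends on $P^x_\nu$ only through $D^x_\nu$, so (c) may be checked after replacing a preference map by another with the same set $D_\nu$. This covers followers who satisfy the conditions of Shafer and Sonnenschein \cite{SS}, or the continuous inclusion condition of He and Yannelis \cite{HY}, in the following form. Let $K_\nu$ satisfy \ref{A1} with convex values, and let $y_\nu\notin\co I_\nu(y)$ for all $y$. Suppose that, on a neighborhood of each point of $D_\nu$, the map $\co I_\nu$ contains an upper semicontinuous map with nonempty closed convex values. A partition of unity glues these into one such map on the open set $D_\nu$. Extended by $\emptyset$, it is a preference map of closed type with convex improvement sets. Theorem~\ref{main} also applies when the current action lies in the convex hull of its improvements, which those conditions exclude.
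\end{remark}

\end{document}
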